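# On the Complexity and Approximability of Strategic Evasion against a Greedy Interdictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evader crosses a directed network repeatedly. An interdictor learns the arcs she uses and, in each round, blocks $k$ most vital arcs of the network known to him. Ketkov and Prokopyev proved that minimizing her loss over two rounds is strongly $NP$-hard, using an unbounded budget and nonempty initial information. They asked whether a constant-factor approximation exists and what happens when $k$ is bounded. We show that for every fixed $k\ge1$ and every fixed horizon $T\ge2$ it is $NP$-hard to distinguish zero loss from positive loss. If $k$ is part of the input, this task is $\Sigma_2^p$-hard. We then consider two rounds without initial information, with ties broken against the evader. This case is still $\Sigma_2^p$-complete. On $n$-node networks it can be approximated within a factor of $n$, but not within $n^{1-\varepsilon}$ unless $P=NP$. It is strongly $NP$-complete for every fixed $k\ge8$, and on acyclic networks it has a polynomial-time approximation scheme for every fixed $k$. All lower bounds hold on acyclic networks.

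## 1. Introduction

In shortest path interdiction, an *interdictor* (he) removes arcs from a network so as to lengthen the route of an *evader* (she). Borrero et al. [4] introduced a sequential version, in which he knows only part of the network and discovers more by watching her. They showed that greedy interdiction performs well against an evader who always takes a shortest available path. Yang et al. [15] studied the interdictor's problem under weaker feedback.

Ketkov and Prokopyev [10] considered the opposite question of how an evader should plan against a greedy interdictor. Their Theorem 1 states that her problem with two rounds is strongly $NP$-complete, even on instances where the interdictor's response is easy to compute. Their reduction adapts one of Li et al. [12]. It uses a budget $k$ that grows with the instance and a nonempty set $A_0$ of initially known arcs. They leave open whether constant-factor approximation is possible and how the complexity changes for bounded $k$. They also analyze the case $A_0=\emptyset$, where they show that greedy evasion is optimal for $k=1$ when path costs are distinct, but they do not determine its complexity. We are not aware of later progress on these questions.

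Several related problems are better understood. Henke and Wulf [8] prove $\Sigma_2^p$-completeness and inapproximability for bilevel problems in which two players build one path together. Jackiewicz et al. [9] prove inapproximability of recoverable robust shortest paths on acyclic networks. Adjiashvili [1] finds, for fixed $k$, a cheapest subgraph of an acyclic network that keeps two nodes connected after any $k$ failures in a prescribed arc set. The evader's problem differs from these in that her own path determines which arcs can be attacked.

The table summarizes our results. Here $n$ is the number of nodes and $T$ is the number of rounds. Every lower bound holds on acyclic networks with polynomially bounded integer costs.

| | $k$ fixed | $k$ part of the input |
|---|---|---|
| Arbitrary $A_0$, any fixed $T\ge2$, any tie-breaking | Zero versus positive loss is $NP$-hard for each $k\ge1$ (Theorem 1) | Zero versus positive loss is $\Sigma_2^p$-hard (Theorem 2) |
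| $A_0=\emptyset$, $T=2$, ties broken against the evader | Strongly $NP$-complete for each $k\ge8$ (Theorem 3); approximation scheme on acyclic networks (Theorem 6) | $\Sigma_2^p$-complete (Theorem 3); ratio $n^{1-\varepsilon}$ is $NP$-hard (Theorem 4); ratio $n$ is attainable (Proposition 1) |

The paper is organized as follows.

- Section 2 recalls the model.
- Section 3 proves the lower bounds. For fixed $k$ the interdictor's problem can be solved by enumeration, so Theorem 1 strengthens the hardness result of [10] and answers both questions posed there.
- Section 4 shows that, on acyclic networks without initial information, the evader's second-round loss is approximately certified by a family of detours with bounded overlap.
- Section 5 gives the approximation algorithms, and Section 6 lists what remains open.

**Notation.** Let $G=(N,A)$ be a directed network with $n=|N|$, source $s$, destination $f$ and nonnegative integer arc costs. Parallel arcs are allowed. Paths are identified with their arc sets, $\ell(P)$ is the cost of $P$, and $P[u,v]$ is its subpath from $u$ to $v$. We write $d(u,v)$ for the distance from $u$ to $v$ and $z(G)=d(s,f)$, which may be infinite. For $I\subseteq A$ let $G[I]=(N,I)$ and $G-I=G[A\setminus I]$.

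## 2. Mathematical Model

We use the model of [10]. The interdictor initially knows a set $A_0\subseteq A$. Round $t\in\{1,\dots,T\}$ has three steps.

1. The interdictor blocks a set $I_t\subseteq A_{t-1}$ with $|I_t|\le k$, for this round only.
2. The evader takes an $s$–$f$ path $P_t$ in $G-I_t$.
3. The known set becomes $A_t=A_{t-1}\cup P_t$.

The evader minimizes her *loss* $\sum_t\ell(P_t)$ under the following assumptions.

**A1.** The interdictor is *greedy*: $I_t$ maximizes the *value* $z(G[A_{t-1}\setminus I])$ over all $I\subseteq A_{t-1}$ with $|I|\le k$.

**A2.** No set of $k$ arcs separates $s$ from $f$ in $G$.

**A3.** The evader knows the instance and sees $I_t$ before choosing $P_t$.

Theorems 1 and 2 hold however ties in **A1** are resolved. In all other results the interdictor is the *greedy semi-oracle* of [10]: among the sets of maximum value, he picks one that is worst for the evader in the current round.

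Suppose that $T=2$ and $A_0=\emptyset$. Then $I_1=\emptyset$. If $P_1=P$, every nonempty $I\subseteq P$ with $|I|\le k$ has infinite value, so the semi-oracle may choose any of them. The evader's best response is a shortest remaining path, and her loss is

$$F(P)=\ell(P)+R(P),\qquad R(P)=\max\{z(G-I):\ I\subseteq P,\ |I|\le k\}.$$

Let $\mathrm{OPT}=\min_P F(P)$. We use the following name for both the decision and the optimization version.

**Problem 2-EP$_0$.**
*Instance*: a network $G$, a budget $k$ satisfying **A2**, and a threshold $h$.
*Question*: is there an $s$–$f$ path $P$ with $F(P)\le h$?

## 3. Computational Complexity

We reduce from 3-SAT, which is $NP$-complete [7], and from the following problem, which is $\Sigma_2^p$-complete [13, 14].

**Problem $\exists\forall$-SAT.**
*Instance*: a 3-CNF formula $\Phi(x,y)$.
*Question*: is there an assignment $\xi$ of $x$ such that $\Phi(\xi,y)$ is unsatisfiable?

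An arc $(s,f)$ is called *direct*. Each of our instances has $k+1$ direct arcs of positive cost, which ensures **A2**. We use two gadgets.

A *switch* consists of two end nodes joined by several two-arc paths of cost zero. The middle nodes of these paths are its *options*.

A *$j$-lock* from $u$ to $v$ consists of a zero-cost path
$$u=\alpha_1\to\beta_1\to\alpha_2\to\dots\to\alpha_j\to\beta_j=v,$$
called the *spine*, and of unit-cost arcs $(u,\alpha_i)$ for $i>1$ and $(\beta_i,v)$ for $i<j$. The arcs $(\alpha_i,\beta_i)$ are its *bolts*, and the lock is *closed* if all bolts are blocked. The spine is the only zero-cost way through the lock. A closed lock cannot be crossed. A lock that is not closed, and whose unit-cost arcs are intact, can be crossed at cost at most 2.

### 3.1. Arbitrary initial information

Consider the following two kinds of instances.

- **(Y)** The evader has a policy with loss 0 against every greedy interdictor.
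- **(N)** Every policy has loss at least 1 against every greedy interdictor.

Our first construction encodes 3-SAT by forbidden pairs of nodes, as in [6, 11]. Each pair is joined by a shortcut that matters only if both nodes are visited; a similar device appears in [8].

Given a 3-CNF formula $\Phi$, connect the following zero-cost parts in series from $s$ to $f$:

- for each variable, a switch whose two options are labeled by its literals;
- $T-1$ *twins*, each a pair of parallel arcs;
- for each clause, a switch whose three options are labeled by its literals;
- a single arc $e^*$.

These arcs form the *main line* and are initially unknown. The set $A_0$ consists of:

- a unit-cost arc between the end nodes of each switch;
- for each clause option, labeled $l$ say, a unit-cost *shortcut* to it from the variable option labeled $\bar l$;
- an arc of cost 2 parallel to $e^*$;
- $k-1$ direct arcs of cost 0 and $k+1$ direct arcs of cost 3.

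**Theorem 1.** *For all fixed $k\ge1$ and $T\ge2$, it is $NP$-hard to distinguish* (Y) *from* (N), *even on acyclic networks with costs in $\{0,1,2,3\}$. Hence no polynomial-time algorithm has a finite approximation ratio unless $P=NP$.*

*Proof.* A blocking set of positive value contains the $k-1$ zero-cost direct arcs and at most one *extra* arc. In round 1 the only known $s$–$f$ paths are direct. So $I_1$ contains the zero-cost direct arcs, and it contains no arc of the main line.

$\Rightarrow$ Let $\Phi$ have a satisfying assignment. The evader fixes an option with a true label in every switch, and uses these options in all rounds. No shortcut has both ends among them. An unvisited variable option has no known incoming arc, and an unvisited clause option has no known outgoing arc. Thus no known $s$–$f$ path ever uses a shortcut.

We claim that she can follow the main line in every round, revealing one new arc in each round after the first. Suppose this holds before round $t$, where $2\le t\le T$. Only $t-2$ twins are fully known, so some twin has a single known arc. Taking that arc as the extra arc gives value 3. Taking $e^*$ gives value 2, taking a switch arc gives at most 1, and every other choice gives 0. So the extra arc is the single known arc of some twin, and the evader uses its partner. Her loss is 0.

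$\Leftarrow$ Let $\Phi$ be unsatisfiable, and suppose that $\ell(P_1)=0$. Then $P_1$ follows the main line. Its variable options define an assignment, which violates some clause. The shortcut into the option used in that clause has both ends on $P_1$, and it passes over all twins. So in round 2 the extra arc $e^*$ gives value 2, and every other choice gives at most 1. Hence $I_2$ contains $e^*$ and the zero-cost direct arcs, and $\ell(P_2)\ge2$. ∎

To reach the second level of the polynomial hierarchy, we let the interdictor solve a vertex cover problem, as in classical hardness proofs for most vital arcs [2].

Let $\Phi(x,y)$ have $m$ clauses, and let $\Gamma$ be the graph from the standard reduction in [7]. It has a vertex for each literal and an edge between complementary literals. It also has a triangle for each clause, whose vertices are joined to the respective literals.

Let $V_0$ be the set of vertices that are not $x$-literals, and put $\kappa=|y|+2m$. Let $V_\xi$ be the set of $x$-literals that are true under $\xi$. A vertex cover contains a literal of each $y$-variable and two vertices of each triangle, so it has at least $\kappa$ vertices in $V_0$. A triangle vertex can be left out only if its literal is in the cover. Therefore

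$$\Phi(\xi,y)\text{ is satisfiable}\iff V_\xi\cup U\text{ is a vertex cover for some }U\subseteq V_0\text{ with }|U|\le\kappa.\tag{1}$$

Divide the vertices of $\Gamma$ into *groups*: the singletons of $V_0$ and the pairs of complementary $x$-literals. List the groups in any order. Put a new one-element group, called a *separator*, at both ends of the list and between any two groups. Let $\sigma$ be the number of separators. Number all vertices and separators $1,\dots,\mu$ along the list, and put $\rho=2\mu+1$.

The acyclic network $H_\Phi$ has the following arcs:

- a zero-cost arc $g_i=(u_i,v_i)$ for each $i$;
- zero-cost arcs $(s,u_1)$ and $(v_\mu,f)$, and $(v_i,u_j)$ for all $i<j$ in consecutive groups;
- a unit-cost arc $(v_i,u_j)$ for each edge $\{i,j\}$ of $\Gamma$ with $i<j$;
- an arc $(s,u_i)$ of cost $2i$ for each $i$;
- an arc $(v_i,f)$ for each $i$, of cost $\rho-2i$ if $i$ is a separator and $\rho+1-2i$ otherwise.

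The zero-cost $s$–$f$ paths correspond to the assignments $\xi$. The path $P_\xi$ contains $g_i$ exactly when $i$ is a separator or belongs to $V_0\cup V_\xi$.

**Lemma 1.** *Let $J$ be a set of zero-cost arcs. Then $z(H_\Phi-J)>\rho$ if and only if $\{i:g_i\in J\}$ contains all separators and a vertex cover of $\Gamma$.*

*Proof.* If $g_i\notin J$ for a separator $i$, the path $s,u_i,v_i,f$ costs $\rho$. If an edge $\{i,j\}$ with $i<j$ is uncovered, the path $s,u_i,v_i,u_j,v_j,f$ costs $\rho+2+2i-2j\le\rho$.

Suppose that neither happens. An arc $(v_i,u_j)$ either involves a separator or represents an edge, so $g_i$ or $g_j$ is in $J$. Every remaining path therefore uses exactly one arc $g_i$, where $i$ is a vertex of $\Gamma$. Such a path costs $\rho+1$. ∎

**Theorem 2.** *Fix $T\ge2$ and let $k$ be part of the input. Then it is $\Sigma_2^p$-hard to distinguish* (Y) *from* (N), *even on acyclic networks with polynomially bounded costs.*

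*Proof.* Put $k=\sigma+\kappa$, $M=2k+2$ and $h=M\rho+2k+1$. Take $H_\Phi$ with all costs multiplied by $M$, and append $T-1$ *stages* in series. A stage consists of two $k$-locks and an arc of cost $h$, all three in parallel. Add a direct arc of cost $h+1=M(\rho+1)$.

As in [10], replace each arc of positive cost by $k+1$ parallel copies, so that blocking such arcs has no effect. Let $A_0$ be the set of all arcs of positive cost.

A zero-cost first path consists of some $P_\xi$ and one spine in each stage. The arcs $g_i$ that then remain unknown are those with $i\in V_{\bar\xi}$, where $\bar\xi$ is the complementary assignment. Apply Lemma 1 with $J$ consisting of the unknown arcs and the blocked zero-cost arcs of $H_\Phi$. By (1), the interdictor can raise the known distance across $H_\Phi$ above $M\rho$ if and only if $\Phi(\bar\xi,y)$ is satisfiable. To do so he must block $g_i$ for every separator $i$.

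Call a blocking set a *decoy* if it consists of the $k$ bolts of the only known spine of some stage. A decoy has value $h$. Under any other blocking set, every stage has a known lock that is not closed, and at most $k$ stages are affected. The known distance across all stages is then at most $2k$.

$\Rightarrow$ Suppose that $\Phi(\bar\xi,y)$ is unsatisfiable for some $\xi$. The evader uses $P_\xi$ in every round. From round 2 on, each set other than a decoy has value at most $M\rho+2k<h$. So the interdictor blocks a decoy whenever one exists, and she responds by changing to the other spine of that stage. The $T-1$ stages last for all rounds, and her loss is 0.

$\Leftarrow$ Suppose that $\Phi(\bar\xi,y)$ is satisfiable for all $\xi$, and that $\ell(P_1)=0$. In round 2 the value $h+1$ is attainable. A set that misses $g_i$ for some separator $i$ has value at most $h$. So $I_2$ contains these arcs, which lie on every zero-cost path, and $\ell(P_2)\ge1$. ∎

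**Remark 1.** Zero costs are not essential. Replace each cost $c_a$ by $Lc_a+1$, where $L\ge n$. A path has fewer than $n$ arcs, so an interdictor who is greedy for the new costs is also greedy for the old ones. The loss becomes at most $Tn$ in case (Y) and at least $L$ in case (N). With binary encoding, $L$ may be exponential in $n$.

### 3.2. No initial information

The reductions above use $A_0$ to mislead the interdictor. When $A_0=\emptyset$ this is impossible, and the evader can also trade cost between the two rounds. The next lemma removes this trade-off.

Given $k$, call a source–destination path $P$ in a network $H$ *$\rho$-safe* if $\ell(P)=0$ and $z(H-I)\le\rho$ for all $I\subseteq P$ with $|I|\le k$.

**Lemma 2.** *Given an acyclic network $H$ and positive integers $k$ and $\rho$, one can construct an acyclic instance of* 2-EP$_0$ *with budget $k$ that is a "yes"-instance if and only if $H$ has a $\rho$-safe path. The construction takes time polynomial in $k$, $\rho$ and the size of $H$.*

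*Proof.* Put $M=2k+1$ and $h=M\rho+2k$. Multiply the costs of $H$ by $M$. Append $h+1$ $k$-locks in series, each with a parallel arc of cost $h$. Add $k+1$ direct arcs of cost $h+1$.

$\Rightarrow$ Extend a $\rho$-safe path along all spines to a path $P$, and let $I\subseteq P$ with $|I|\le k$. If $I$ closes an appended lock, it contains no other arc, and $z(G-I)\le h$. Otherwise $z(G-I)\le M\rho+2k=h$. Thus $F(P)\le h$.

$\Leftarrow$ Let $F(P)\le h$. Then $P$ is not direct, and it contains at least one of the $h+1$ appended spines. Closing that lock shows that $R(P)\ge h$, so $\ell(P)=0$. For a set $I$ of at most $k$ arcs of $P$ in $H$, we have
$$\min\{Mz(H-I),\,h+1\}=z(G-I)\le h<M(\rho+1).$$
Hence $z(H-I)\le\rho$. ∎

For fixed $k$, a few blocked arcs must be able to test any one of many constraints. We use two rows of locks with oppositely graded costs. Graded costs are used in a related way in lower bounds for two arc failures [3].

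Let $k\ge8$ and let $\Phi$ be a 3-CNF formula. Connect one switch per clause in series from $s$ to a node $p_0$, with options labeled by the literals of the clause. Let $\{o_i,o_i'\}$, $i=1,\dots,b$, be all pairs of options with complementary labels; we may assume $b\ge1$. Then $\Phi$ is satisfiable if and only if some path through the switches contains none of these pairs [6].

Continue with 3-locks $C_i$ from $p_{i-1}$ to $p_i$, and then with $(k-5)$-locks $D_i$ from $q_{i-1}$ to $q_i$. Here $i=1,\dots,b$, $q_0=p_b$ and $q_b=f$. Put $M=2k+1$. For each $i$ add the following *long* arcs.

| Arc | Cost | Locks passed over |
|---|---|---|
| $(o_i,p_i)$ and $(o_i',p_i)$ | $Mi$ | $C_1,\dots,C_i$ |
| $(s,p_i)$ | $M(i+1)$ | $C_1,\dots,C_i$ |
| $(q_{i-1},f)$ | $M(b+2-i)$ | $D_i,\dots,D_b$ |
| $(p_i,q_i)$ | $M(b+2)$ | $C_{i+1},\dots,C_b,D_1,\dots,D_i$ |

Call this acyclic network $H'_\Phi$, and put $\rho'=M(b+2)+2k$.

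**Lemma 3.** *The network $H'_\Phi$ has a $\rho'$-safe path if and only if $\Phi$ is satisfiable.*

*Proof.* Let $P$ be a zero-cost path that contains no pair $\{o_i,o_i'\}$, and let $I\subseteq P$ with $|I|\le k$. After $I$ is blocked, $p_0$ and all options outside $P$ are still reachable at cost zero. Crossing the locks that are not closed costs at most $2k$ in total. So it suffices to pass over the closed locks by long arcs of total cost at most $M(b+2)$.

If no $D$-lock is closed, use $(s,p_b)$. If no $C$-lock is closed, use $(q_0,f)$. Otherwise some $C_i$ and some $D_j$ are closed. This takes $k-2$ arcs, and every lock has at least three bolts, so no third lock is closed. There are three cases.

- If $i>j$, use $(p_j,q_j)$.
- If $i<j$, use $(s,p_i)$ and $(q_{j-1},f)$.
- If $i=j$, use the arc to $p_i$ from a member of $\{o_i,o_i'\}$ outside $P$, and then $(q_{i-1},f)$.

In each case the bound holds, so $P$ is $\rho'$-safe.

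Now let a zero-cost path contain both $o_i$ and $o_i'$. Block the bolts of $C_i$ and $D_i$ and the two arcs entering $o_i$ and $o_i'$. These are $k$ arcs of the path. Every usable arc over $C_i$ costs at least $M(i+1)$, and every arc over $D_i$ costs at least $M(b+2-i)$. No arc passes over both locks. The remaining distance is therefore at least $M(b+3)>\rho'$. ∎

**Theorem 3.** *Problem* 2-EP$_0$ *is strongly $NP$-complete for every fixed $k\ge8$. It is $\Sigma_2^p$-complete if $k$ is part of the input. Both statements hold on acyclic networks with polynomially bounded costs.*

*Proof.* The problem asks whether there is a path $P$ such that $\ell(P)+z(G-I)\le h$ for all $I\subseteq P$ with $|I|\le k$. So it belongs to $\Sigma_2^p$, and to $NP$ for fixed $k$. Lemmas 2 and 3 give the first statement.

For the second, take $H_\Phi$ with $k=\sigma+|x|+\kappa$. By Lemma 1, $P_\xi$ fails to be $\rho$-safe exactly when $V_0\cup V_\xi$ contains a vertex cover of size at most $|x|+\kappa$. Such a cover includes all of $V_\xi$, because of the edges between complementary literals. By (1), $P_\xi$ is $\rho$-safe if and only if $\Phi(\xi,y)$ is unsatisfiable. Now apply Lemma 2. ∎

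**Theorem 4.** *Let $\varepsilon\in(0,1)$ and let $k$ be part of the input. Unless $P=NP$, no polynomial-time algorithm approximates* 2-EP$_0$ *within a factor of $n^{1-\varepsilon}$, even on acyclic networks.*

*Proof.* Take a 3-CNF formula and repeat each clause five times. Let $q$ be the resulting number of clauses, and put $k=q-1$.

A *block* starts with one switch per variable, in series, with options labeled by the two literals. From the last node $w$ of these switches it continues with a zero-cost path $w\to\alpha_1\to\beta_1\to\dots\to\alpha_q\to\beta_q$. Add unit-cost arcs to $\alpha_j$ from the options labeled by the literals of clause $j$. Add also unit-cost arcs $(\beta_j,\beta_q)$ for $j<q$. A zero-cost path through the block encodes the assignment under which the options it visits are *false*.

Suppose this assignment satisfies the formula. If at most $k$ arcs of the path are blocked, some arc $(\alpha_j,\beta_j)$ survives. The true options are still reachable at cost zero, and one of them leads to $\alpha_j$. So the block can be crossed at cost at most 2.

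Suppose instead that the assignment violates a clause. Block the arcs entering the options of its literals, the arc $(w,\alpha_1)$, and all arcs $(\alpha_j,\beta_j)$ except those of its five copies. These are at most $4+(q-5)=k$ arcs of the path. If some $\beta_j$ were still reachable, the smallest such $j$ would be one of the five copies. But then $\alpha_j$ could be entered neither from an option nor from its predecessor on the path. So the block cannot be crossed.

Let a block have $\nu$ nodes, and put $\omega=(2k\nu)^{\lceil1/\varepsilon\rceil}$. Connect $\omega$ blocks in series and add $k+1$ direct arcs of cost $\omega$.

If the formula is satisfiable, then $\mathrm{OPT}\le2k$, since at most $k$ blocks can be attacked. Conversely, a path with $F(P)<\omega$ crosses some block at cost zero, and by the previous paragraph it encodes a satisfying assignment there. Since $n\le\omega\nu$, we have $2kn^{1-\varepsilon}<2k\nu\,\omega^{1-\varepsilon}\le\omega$. So an $n^{1-\varepsilon}$-approximation would find a satisfying assignment whenever one exists. ∎

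## 4. Analysis of Evasion Policies

In this section we consider 2-EP$_0$ on an acyclic network, with nodes numbered in topological order. Fix $k$ and a rational $\varepsilon\in(0,1]$. Costs may now be rational, since Section 5 rescales them so that $\mathrm{OPT}\le3$. Put

$$\gamma=\frac{\varepsilon}{k+1},\qquad r=k+\lceil3/\gamma\rceil,\qquad \eta=\frac{\varepsilon}{r+1}.$$

### 4.1. Describing second-round paths by short words

Let $P$ be an $s$–$f$ path. A *detour* is a path of cost at most 3 from a node $u$ of $P$ to a later node $v$ of $P$ that shares no arc with $P$. Its *span* is $P[u,v]$. A *chain* is a possibly empty sequence of at most $r$ detours with arc-disjoint spans, listed from left to right. It *covers* the arcs in these spans.

A set $Q$ of nodes of $P$ is a set of *checkpoints* if $s,f\in Q$ and each subpath between consecutive nodes of $Q$ is a single arc or costs at most $\eta$. If $\ell(P)\le3$, there is such a set with $|Q|\le2+6/\eta$. Indeed, take $s$, $f$ and both ends of every arc along which $\lfloor\ell(P[s,\cdot\,])/\eta\rfloor$ increases.

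For a node $u$ of $P$, let $u^-$ be the last checkpoint at or before $u$, and let $u^+$ be the first at or after $u$. For $u\le v$ on $P$ define

$$\delta(u,v)=\begin{cases}2\eta+d(u^+,v^-)&\text{if }u^+\le v^-,\\ 2\eta&\text{otherwise.}\end{cases}$$

The second case occurs exactly when $P[u,v]$ has no checkpoint. Since $\ell(P[u^-,u^+])\le\eta$ for every $u$, we have $d(u,v)\le\delta(u,v)$.

The *type* of a detour $E$ from $u$ to $v$ is $(u^-,v^+,\lceil\ell(E)/\eta\rceil)$. The *word* of a chain is the sequence of its types. Consider a chain $E_1,\dots,E_p$, where $E_i$ runs from $u_i$ to $v_i$. With $v_0=s$ and $u_{p+1}=f$, its *price* is

$$\sum_{i=1}^p\eta\lceil\ell(E_i)/\eta\rceil+\sum_{i=0}^p\delta(v_i,u_{i+1}).$$

Given $G$ and $Q$, the price depends only on the word. For $|Q|\le2+6/\eta$, the number of words is bounded in terms of $k$ and $\varepsilon$.

**Lemma 4.** *Let $I\subseteq P$ with $|I|\le k$.*

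*(a) Every chain covering $I$ has price at least $z(G-I)$.*

*(b) If $\ell(P)\le3$ and $z(G-I)\le3$, some chain covering $I$ has price at most $z(G-I)+5\varepsilon$.*

*Proof.* (a) Join the detours by shortest paths from $v_i$ to $u_{i+1}$. By acyclicity, such a path can use arcs of $P$ only from $P[v_i,u_{i+1}]$, which is disjoint from $I$. The resulting $s$–$f$ path avoids $I$ and costs at most the price.

(b) Let $W$ be a shortest path in $G-I$. Cut $W$ at the nodes it shares with $P$. Each piece is an arc of $P$ or a detour. Select the detours whose spans meet $I$. There are at most $k$ of them, they cover $I$, and they divide the rest of $P$ into at most $k+1$ *stretches*.

Call an unselected detour *wide* if its span costs more than $\gamma$. There are at most $3/\gamma$ wide detours. Call a checkpoint in a stretch *free* if it is not an inner node of the span of a wide detour.

In a stretch with no free checkpoint, select all wide detours. In any other stretch, let $c$ and $c'$ be its first and last free checkpoints. Select the wide detours of the stretch that end at or before $c$, and those that start at or after $c'$. The selected detours form a chain.

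Consider the gaps $P[v_i,u_{i+1}]$ of this chain. In each stretch, only the gap containing $c$ and $c'$ has checkpoints, and its first and last checkpoints are $c$ and $c'$. Each of these two nodes lies on $W$ or inside a span of cost at most $\gamma$.

If both lie inside the same span, then $d(c,c')\le\gamma$. Otherwise, follow $P$ from $c$ to the next node of $W$, then $W$ to its last common node with $P$ at or before $c'$, and then $P$ to $c'$. In both cases
$$d(c,c')\le\ell(W[v_i,u_{i+1}])+2\gamma.$$
So the price is at most $\ell(W)+r\eta+2(r+1)\eta+2(k+1)\gamma\le\ell(W)+5\varepsilon$. ∎

### 4.2. Few detours need to overlap

By Lemma 4, a bound on $R(P)$ can be certified by a family of detours. This family may be large. We show that it can be thinned until only a bounded number of its members pass over any arc. The statement concerns intervals only.

Let $\mathcal E$ be a finite family of nonempty intervals of a finite linearly ordered set of *points*. Each interval has a type from a finite set $\Theta$. As before, a chain is a left-to-right sequence of at most $r$ disjoint members of $\mathcal E$. Given a set $\mathcal W$ of words, a chain is *admissible* if its word is in $\mathcal W$. The family is *$k$-complete* if every set of at most $k$ points is covered by an admissible chain.

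**Theorem 5.** *There is a computable number $B=B(k,r,|\Theta|)$ such that every $k$-complete family has a $k$-complete subfamily in which each point lies in at most $B$ intervals.*

*Proof.* Let $\mathcal E$ be an inclusion-minimal $k$-complete family. Suppose that a point $x$ lies in distinct members $E_1,\dots,E_m$. By minimality, for each $j$ there is a set $I_j$ of at most $k$ points such that every admissible chain covering $I_j$ uses $E_j$.

Say that chains *agree at $x$* if they all cover $x$ by the same member of $\mathcal E$, or none of them covers $x$. For large $m$ we will find $i\ne j$ and admissible chains covering $I_i$ and $I_j$ that agree at $x$. This is a contradiction, since one chain covers $x$ by $E_i$ and the other by $E_j$.

A set of indices is called *large* if its size is at least a computable function of $m$, $k$, $r$ and $|\Theta|$ that tends to infinity with $m$. We pass to a large subset $O(k)$ times. We use Ramsey's theorem in this form: if the pairs of a large set are colored with boundedly many colors, then all pairs in some large subset have the same color.

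*Step 1: rows.* Write $I_j\cup\{x\}$ as $y^j_1<y^j_2<\cdots$. By the pigeonhole principle and Ramsey's theorem, we may assume the following after renumbering.

- All these tuples have the same length and contain $x$ in the same position.
- The point $x$ belongs to all sets $I_j$ or to none.
- For $i<j$, the outcome of comparing $y^i_p$ with $y^j_q$ depends only on $p$ and $q$.

In particular, each coordinate is constant or strictly monotone in $j$.

Call coordinates $p$ and $p+1$ *linked* if $y^i_{p+1}\le y^j_p$ for some $i,j$. If this happens with $i<j$, it holds for all $i<j$, and both coordinates increase. If it happens with $i>j$, both decrease. A *row* is a maximal run of linked coordinates, possibly a single coordinate. The entries of tuple $j$ in a row form its *cluster* in that row.

In an increasing row with coordinates $p,\dots,q$ we have
$$y_q^i\le y_{q-1}^{i+1}\le\dots\le y_p^{i+q-p}<y_p^{i+q-p+1}.$$
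Hence $y_q^i<y_p^j$ for all $i<j$. Decreasing rows are symmetric. So a row is either one constant point, or its clusters lie strictly one after another.

The *range* of a row is the smallest interval containing all its clusters. Adjacent rows are not linked, so the ranges are disjoint and ordered. The point $x$ forms a constant row, which we discard if $x\notin I_j$. Number the remaining rows $1,\dots,b$ from left to right, and denote the clusters by $K_a^j$. Then $I_j=K^j_1\cup\dots\cup K^j_b$, and $x$ lies outside the range of every nonconstant row.

*Step 2: a test set.* Put $Z_0=\emptyset$ and process the rows $a=1,\dots,b$ in order. If row $a$ is constant, add its point to $Z_{a-1}$ to obtain $Z_a$.

Otherwise, consider each pair of indices $j,l$ with $K_a^j$ to the left of $K_a^l$. Color it by the set of words of all chains that cover $Z_{a-1}\cup K_a^j$ and lie entirely to the left of $K_a^l$. Pass to a large set of indices whose pairs all have the same color. Obtain $Z_a$ by adding to $Z_{a-1}$ the leftmost remaining cluster of row $a$.

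For each nonconstant row $a$, the indices that remain have the following property.

> (∗) Suppose that a chain with word $w$ covers $Z_a$ and lies to the left of $K_a^l$. Then for every cluster $K_a^j$ to the left of $K_a^l$, some chain with word $w$ covers $Z_{a-1}\cup K_a^j$ and lies to the left of $K_a^l$.

*Step 3: moving the test set back.* For $a=b,b-1,\dots,0$ we construct admissible chains $S_j$, for a large set of indices $j$, such that:

1. $S_j$ covers $Z_a\cup K^j_{a+1}\cup\dots\cup K^j_b$;
2. all $S_j$ have the same intervals starting to the left of the range of row $a+1$, and for $a=b$ they are identical;
3. the chains $S_j$ agree at $x$.

For $a=b$, take one admissible chain covering $Z_b$. It exists because $|Z_b|\le k$. The case $a=0$ is the contradiction we seek.

We pass from $a$ to $a-1$. If row $a$ is constant, nothing needs to change. Otherwise, by condition 2, the chains have the same intervals meeting or preceding the range of row $a$. These intervals divide the range into at most $2r+1$ *cells*, each either contained in one interval or uncovered. At most $2r$ clusters meet more than one cell. So we may keep a large set of indices whose clusters lie in the same cell. If that cell is covered, we are done.

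Suppose that it is uncovered, and let $K_a^l$ be the rightmost kept cluster. The intervals to the left of the cell form a common prefix of the chains; let $w$ be its word. The cluster added to $Z_a$ was the leftmost one, and it is covered, so it lies to the left of the cell. Thus the prefix covers $Z_a$.

Discard the index $l$. By (∗), for every other kept $j$ there is a chain $\tau_j$ with word $w$ that covers $Z_{a-1}\cup K_a^j$ and lies to the left of $K_a^l$.

Let the *head* of $\tau_j$ consist of its intervals that start to the left of the range of row $a$. The head covers $Z_{a-1}$. We now make all heads equal. Split the kept clusters into a left half and a right half.

- Suppose that the head of $\tau_j$ meets $K_a^j$ for some $j$ in the right half. Then one interval of this head contains all clusters of the left half. Keep only the left half, and use this one chain for all its indices.
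- Otherwise keep only the right half, and within it a large set of indices whose heads have equally many intervals. These heads have the same word. Replace each of them by the one that ends earliest. Each $\tau_j$ remains a chain with word $w$. It still covers $Z_{a-1}$, and it still covers $K_a^j$, which its old head did not meet.

Finally, replace the prefix of $S_j$ by $\tau_j$. The rest of $S_j$ lies to the right of the cell and covers the clusters of the later rows. So the result is a chain with the same word, and conditions 1 and 2 hold for $a-1$.

If $x$ is to the left of the range of row $a$, any interval containing $x$ belongs to the common head. If $x$ is to the right, the replacement does not affect how $x$ is covered. So condition 3 also holds. ∎

## 5. Approximation Algorithms for the Strategic Evader

We first show that Theorem 4 is essentially tight. Arc-disjoint evasion was considered in [10], where Example 4 shows that its ratio can grow linearly with the size of the network.

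**Proposition 1.** *Consider* 2-EP$_0$ *on any network and with any budget $k\ge1$. Let $P,P'$ be arc-disjoint $s$–$f$ paths of minimum total cost. Then*
$$F(P)\le\ell(P)+\ell(P')\le n\cdot\mathrm{OPT}.$$
*Such paths can be found in polynomial time by a minimum-cost flow computation.*

*Proof.* The path $P'$ avoids every $I\subseteq P$, which gives the first inequality.

Let $P^*$ be optimal. For any arc $a$, the distance $z(G-\{a\})$ is at most $\ell(P^*)$ if $a\notin P^*$, and at most $R(P^*)$ otherwise. So it is at most $\mathrm{OPT}$.

Take a shortest $s$–$f$ path and, for each of its arcs, a shortest $s$–$f$ path avoiding that arc. The union of these at most $n$ paths costs at most $n\cdot\mathrm{OPT}$. No single arc separates $s$ from $f$ in this union. By Menger's theorem, it contains two arc-disjoint $s$–$f$ paths. ∎

For fixed $k$, Theorem 5 lets us build the first path together with all the detours it needs. We move a bounded number of tokens in topological order, a technique of Fortune et al. [5]; see also [1].

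**Lemma 5.** *Fix $k$, $\varepsilon$ and $B$. Let $G$ be acyclic with all costs multiples of $\varepsilon/n$. Let $Q$ be a set of at most $2+6/\eta$ nodes including $s$ and $f$, and let $\mathcal W$ be a set of words. In polynomial time one can find a cheapest path $P$ with the following properties, or report that none exists:*

- *$Q$ is a set of checkpoints of $P$;*
- *$P$ has a $k$-complete family of detours in which each arc of $P$ lies in at most $B$ spans.*

*Proof.* Process the nodes from $s$ to $f$ in topological order. An unfinished path has exactly one *current* arc, which leads from a processed node to an unprocessed one. The unfinished detours all span the current arc of $P$, and every arc of $P$ is spanned exactly by the detours that are unfinished when it is chosen. So the overlap bound says that at most $B$ detours are unfinished at any time.

A *state* records:

- the current arc of $P$ and the cost of $P$ since the last checkpoint, where an arc joining consecutive checkpoints is counted as 0;
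- $B$ slots, each empty or holding the current arc, the cost so far and the announced type of an unfinished detour;
- a table, defined next.

Let $I$ be a set of at most $k$ arcs of $P$ chosen so far. Consider the chains that cover $I$ and consist of detours started so far. Let $X(I)$ be the set of their pairs $(w,i)$, where $w$ is the word and $i$ is the slot of the last detour, with $i=0$ if no detour of the chain is unfinished. The table is the set of all pairs $(|I|,X(I))$. The number of possible tables depends only on $k$, $\varepsilon$ and $B$.

At a node, each path whose current arc ends there chooses its next arc. If the node is on $P$, an arriving detour may end instead, provided its announced type is correct, and new detours may start in empty slots. We forbid a transition if any of the following happens:

- a detour and $P$ have the same current arc;
- a detour costs more than 3;
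- $P$ skips a node of $Q$;
- the recorded cost since the last checkpoint exceeds $\eta$.

The table changes only at nodes of $P$, in three steps.

1. If the detour in slot $i$ ends, each pair $(w,i)$ becomes $(w,0)$.
2. If a detour of type $\vartheta$ starts in slot $i$, each pair $(w,0)$ with $|w|<r$ gives an additional pair $(w\vartheta,i)$.
3. When $P$ chooses a new arc, every entry $(j,X)$ is kept. If $j<k$, it also gives the entry $(j+1,\{(w,i)\in X:i\ne0\})$, which accounts for blocking the new arc.

These steps preserve the meaning of the table. At $f$ we accept if all detours end and every set $X$ in the table contains a pair $(w,0)$ with $w\in\mathcal W$. This is exactly $k$-completeness.

Every recorded cost takes $O(n/\varepsilon)$ values. So there are polynomially many states and transitions. A cheapest accepted $P$ is found by a shortest path computation in the state graph, charging only for the arcs of $P$. ∎

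**Algorithm 1.**

1. Compute the paths $P,P'$ of Proposition 1 and put $U=\ell(P)+\ell(P')$. If $U=0$, return $P$.
2. For each $\lambda=U/2^i$ with $0\le i\le\lceil\log_2n\rceil$, do the following.
   - Divide all costs by $\lambda$ and round them up to multiples of $\varepsilon/n$.
   - Enumerate all node sets $Q\supseteq\{s,f\}$ with $|Q|\le2+6/\eta$, and all multiples $\theta$ of $\varepsilon$ in $[0,9]$.
   - For each choice, apply Lemma 5. Take $\mathcal W$ to be the set of words of price at most $\theta$, and take $B$ from Theorem 5.
   - If a path $P$ is found, give it the *score* $\lambda(\ell(P)+\theta)$, where $\ell$ uses the rounded costs.
3. Return a path of minimum score.

**Theorem 6.** *For every fixed $k$ and every fixed rational $\varepsilon\in(0,1]$, Algorithm 1 runs in polynomial time on acyclic instances of* 2-EP$_0$ *and returns a path with $F(P)\le(1+16\varepsilon)\mathrm{OPT}$.*

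*Proof.* The number of types is bounded in terms of $k$ and $\varepsilon$, and hence so is $B$. Lemma 5 is applied polynomially many times, which gives the running time.

By Lemma 4(a), every path found has $R(P)\le\theta$ under the rounded costs. Since we round up, its true loss is at most its score.

Let $P^*$ be optimal. By Proposition 1, some trial value satisfies $\mathrm{OPT}\le\lambda\le2\,\mathrm{OPT}$. Rounding adds at most $\varepsilon$ to the cost of any path. So, under the rounded costs,
$$\ell(P^*)+R(P^*)\le\mathrm{OPT}/\lambda+2\varepsilon\le3.$$

Some trial $Q$ is a set of checkpoints of $P^*$, and some trial $\theta$ lies between $R(P^*)+5\varepsilon$ and $R(P^*)+6\varepsilon$. By Lemma 4(b), the family of all detours of $P^*$ is then $k$-complete. Apply Theorem 5 with the arcs of $P^*$ as points and the spans as intervals. It shows that $P^*$ has both properties in Lemma 5. The score found in this trial is therefore at most
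$$\lambda(\ell(P^*)+\theta)\le\mathrm{OPT}+8\varepsilon\lambda\le(1+16\varepsilon)\mathrm{OPT}.\qquad∎$$

By Theorem 3, for $k\ge8$ this scheme cannot be made fully polynomial unless $P=NP$. By Theorems 1 and 4, neither the assumption $A_0=\emptyset$ nor the bound on $k$ can be dropped unless $P=NP$.

## 6. Conclusions

Initial information and a large budget are separate obstacles to approximation. With initial information, the evader's loss cannot be approximated at all, even for $k=1$. Without it, over two rounds and with an unbounded budget, the best polynomial-time ratio lies between $n^{1-\varepsilon}$ and $n$. Both lower bounds assume $P\ne NP$. When both obstacles are removed, the two-round problem on acyclic networks has an approximation scheme, although it remains strongly $NP$-hard for $k\ge8$.

Three questions about 2-EP$_0$ remain open. We have not determined its exact complexity for $2\le k\le7$. Our approximation scheme needs acyclicity, and we do not settle the approximability for fixed $k$ on networks with cycles. Finally, the bound $B$ comes from repeated use of Ramsey's theorem, so the scheme is of theoretical interest only; it would be useful to know how small $B$ can be.
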